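\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{assumption}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\hb}{\widehat\beta}
\newcommand{\tb}{\widetilde\beta}
\newcommand{\bo}{\beta^{\circ}}
\newcommand{\bs}{\beta^{\star}}
\newcommand{\hD}{\widehat D}
\newcommand{\Bt}{\mathcal B_\tau}
\newcommand{\veps}{\varepsilon}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\FS}{\mathrm{FS}}

\begin{document}

\title{Exact Risk and Asymptotic Equivalence of Thresholded Regularization Methods without a Minimum Signal Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex and concave regularization methods are usually compared through upper bounds on their errors. Fan and Lv (2013) made such a comparison for generalized linear models in a thresholded parameter space, assuming that every nonzero coefficient exceeds the threshold. In this paper, we remove that assumption and determine the Kullback--Leibler risk of the global minimizer to first order. The design is fixed and needs no incoherence or upper eigenvalue condition, the dimensionality may grow exponentially, and the regression model may be misspecified. We prove a two-sided oracle risk inequality whose leading constants are arbitrarily close to one. Under mild margin and leverage conditions, it shows that the risk is the loss of the same method on noise-free data, at an asymptotically unchanged penalty level, plus half the number of strong signals. No logarithmic factor remains. We deduce a necessary and sufficient condition for a method to be asymptotically equivalent to the best one in the class, which includes the Lasso, SCAD, MCP, SICA, bridge and ridge penalties. At the level of actual risks, the phase transition between the Lasso and concave methods is governed by the proportion of weak signals, for polynomial and exponential dimensionality alike. We also sharpen the original oracle inequalities in their own setting.
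\end{abstract}

\textit{Running title}: Exact Risk of Thresholded Regularization Methods

\section{Introduction} \label{Sec1}
Penalized likelihood is a standard way to fit a regression model with more covariates than observations. Its user has to choose between the $L_1$-penalty of the Lasso \citep{Tib96} and concave penalties such as SCAD \citep{FL01}, SICA \citep{LF09} and MCP \citep{Z10}. For a fixed design, the main theoretical guide to this choice is an oracle inequality in the style of \citet{BRT09}. Such an inequality bounds the error from above, up to a constant. It cannot establish that two methods perform equally well, or that one is worse.

\citet{FL13} compared the two families in generalized linear models (GLMs) by restricting all methods to vectors whose nonzero entries have magnitude at least $\tau$. Let $n$ be the sample size, $p$ the dimensionality and $s$ the sparsity. Assuming that all nonzero true coefficients exceed $\tau\gg\sqrt{(\log p)/n}$, they bounded the prediction loss, summed over the observations, by a multiple of $s\log p$. Under a stronger signal condition and a restriction on correlations, they obtained $s\log n$ for penalties that are nearly flat above $\tau$. They called two methods asymptotically equivalent when these bounds have the same order, which gives a phase transition between polynomial and exponential dimensionality. They left the bridge and $L_2$-penalties open.

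Sharper results are available for related estimators. In linear models, \citet{ZZ12} analyzed global minimizers of concave criteria, and \citet{FZ19} showed that, up to a constant, only weak coefficients need to pay a logarithmic price. \citet{N20} attained the exact oracle constant when all signals are strong and the restricted isometry constant tends to zero. \citet{B18} proved that convex penalties suffer an unavoidable bias for large signals. In GLMs, first-order descriptions under a minimum signal condition are obtained through exact support recovery; see \citet{LW17} and, for posterior distributions, \citet{LL26}. The oracle inequalities of \citet{RT11} and \citet{AG16} need no signal condition and compete with all sparse vectors, but they are one-sided and have remainders of order $s\log(ep/s)$.

Exact risk formulas that allow weak signals mainly concern convex penalties and random designs \citep{BM12,SAH19,BK19,CMW23}. For least squares over a convex set, \citet{C14} characterized the loss implicitly through a Gaussian width. Closest in spirit to our work is \citet{vdG18}, who showed for Gaussian designs that the prediction error of the Lasso is dominated by that of its noiseless counterpart. We borrow the idea of using the noise-free solution as the benchmark.

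Our main result is that the Kullback--Leibler risk of a global minimizer in the thresholded parameter space is, to first order,
\[
\text{loss of the noise-free solution}\ +\ \tfrac12\,(\text{number of coefficients above }\tau).
\]
Theorems \ref{Thm1} and \ref{Thm2} give the precise statements. Coefficients may be arbitrarily small, and support recovery is neither assumed nor implied. To our knowledge, no such formula was previously available for a nonconvex estimator under a general correlated fixed design without a minimum signal condition.

The formula allows us to define asymptotic equivalence as convergence of the ratio of risks to one, and to decide when it holds. Once the threshold is imposed, the unpenalized estimator is asymptotically the best in the class. SCAD and MCP match it. When the strong covariates are well conditioned, the Lasso with the usual tuning matches it exactly when the approximation error due to weak signals is of larger order than $s\log p$. In particular, if all signals are strong, the Lasso loses a factor of order $\log p$ even for polynomial dimensionality.

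Section \ref{Sec2} describes the estimators and their noise-free counterparts. Section \ref{Sec3} presents the main results, Section \ref{Sec4} works out examples, and Section \ref{Sec5} discusses limitations. The proofs are in the Appendix.

\section{Regularization methods and noise-free solutions} \label{Sec2}
Let $y_1,\dots,y_n$ be independent responses from a natural exponential family with cumulant function $b$ and parameters $\theta_0=(\theta_{0,1},\dots,\theta_{0,n})^T\in\mathbb R^n$. Write $\veps=y-b'(\theta_0)$, with functions applied componentwise. Let $X=(x_1,\dots,x_n)^T$ be a deterministic $n\times p$ design matrix. We do not assume that $\theta_0$ is in its column space.

For an integer $K\ge1$ and a threshold $\tau>0$, the thresholded parameter space of \citet{FL13} is
\[
\Bt=\{\beta\in\mathbb R^p:\ \|\beta\|_0\le K,\ \text{and } |\beta_j|\ge\tau\text{ whenever }\beta_j\ne0\}.
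\]
The regularized estimator $\hb$ is any measurable global minimizer over $\Bt$ of
\begin{equation} \label{eq:Q}
-y^TX\beta+\sum_{i=1}^nb(x_i^T\beta)+\pen(\beta),\qquad \pen(\beta)=n\sum_{j=1}^pp_\lambda(|\beta_j|).
\end{equation}
We measure its performance by the Kullback--Leibler loss and risk
\[
D(\beta)=\sum_{i=1}^n\big\{b(x_i^T\beta)-b(\theta_{0,i})-b'(\theta_{0,i})(x_i^T\beta-\theta_{0,i})\big\},\qquad R=ED(\hb).
\]
In the linear model with unit variance, $D(\beta)=\|X\beta-\theta_0\|_2^2/2$. Up to a term free of $\beta$, the criterion (\ref{eq:Q}) equals $D(\beta)-\veps^TX\beta+\pen(\beta)$. Dropping the middle term gives a deterministic problem.

\begin{definition}[Noise-free solution]
For $u\ge0$, let $\beta(u)$ be any minimizer of $D(\beta)+u\,\pen(\beta)$ over $\Bt$, and put $B(u)=D\{\beta(u)\}$. The approximation error of the thresholded parameter space is $A=B(0)=\min_{\beta\in\Bt}D(\beta)$.
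\end{definition}

The function $B$ is nondecreasing, whichever minimizers are chosen. Indeed, for $u<u'$, adding the two optimality inequalities gives $\pen\{\beta(u')\}\le\pen\{\beta(u)\}$, and the optimality of $\beta(u)$ then gives $B(u)\le B(u')$.

Let $\beta_0$ minimize $D$ over $\{\beta:\|\beta\|_0\le K\}$. This is the true coefficient vector when the model is correct and has at most $K$ covariates. Define the set of strong signals, its size, and the distances to the threshold by
\[
\alpha_0=\{j:|\beta_{0,j}|\ge\tau\},\qquad s=|\alpha_0|,\qquad m_j=\big||\beta_{0,j}|-\tau\big|.
\]
For an index set $S$, let $X_S$ be the corresponding submatrix and $\Pi_S$ the orthogonal projection on its column space. The leverages of the strong covariates are $h_i=(\Pi_{\alpha_0})_{ii}$. Finally, $W$ is the diagonal matrix with entries $b''(\theta_{0,i})$.

\section{Exact risk and asymptotic equivalence} \label{Sec3}

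\subsection{Technical conditions}
Our nonasymptotic risk inequality uses three conditions.

\begin{assumption}[Response distribution] \label{cond1}
For a constant $c_1\in(0,1]$, we have $c_1\le b''\le c_1^{-1}$ on $\mathbb R$, and $b''$ is Lipschitz with constant $L$. The errors are independent, $\mathrm{var}(\veps_i)=b''(\theta_{0,i})$, and $Ee^{t\veps_i}\le e^{t^2/(2c_1)}$ for all real $t$.
\end{assumption}

\begin{assumption}[Robust spark] \label{cond2}
For a constant $c>0$, we have $\|Xv\|_2\ge cn^{1/2}\|v\|_2$ whenever $\|v\|_0\le2K$.
\end{assumption}

\begin{assumption}[Penalty function] \label{cond3}
The function $p_\lambda$ is nonnegative with $p_\lambda(0)=0$. Its restriction to $[\tau,\infty)$ has a derivative that is Lipschitz with constant $\rho$.
\end{assumption}

In an exponential family, all of Condition \ref{cond1} follows from the bounds on $b''$, which form the bounded variance condition of \citet{FL13}; see Appendix \ref{SecA}. Condition \ref{cond2} says that $2K$ is less than the robust spark of \citet{ZFL14}, and is also the design condition of \citet{FL13}. Under these conditions all the minimizers in Section \ref{Sec2} exist, by continuity and coercivity on closed sets.

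Condition \ref{cond3} requires neither convexity nor concavity, but we shall need $\rho$ to be small. We have $\rho=0$ for the Lasso and the $L_0$-penalty at every level, and for SCAD and MCP with shape parameter $a$ once $a\lambda\le\tau$. Differentiating twice gives $\rho\le2p_\lambda(\tau)/\tau^2$ for SICA and for the bridge penalties $\lambda t^q$, $0<q\le2$, which include ridge. Thus $\rho\to0$ for the Lasso, SCAD, MCP and SICA with fixed shape parameters in the regime $\lambda=o(\tau)$ of \citet{FL13}.

The remainder terms involve
\[
M(\nu)=\sum_{j=1}^pe^{-\nu nm_j^2},\qquad H=L^2\sum_{i=1}^nh_i^2,\qquad N(t)=|\{j:m_j\le t\}|.
\]
In asymptotic statements $c$, $c_1$ and $L$ are fixed, and all other quantities may depend on $n$. The next two conditions make the remainders negligible.

\begin{assumption}[Threshold level] \label{cond4}
We have $A+s>0$ and $n\tau^2/\log\{e+p/(A+s)\}\to\infty$.
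\end{assumption}

\begin{assumption}[Margin and leverage] \label{cond5}
We have $N(Tn^{-1/2})=o(A+s)$ for every fixed $T>0$, and $H=o(A+s)$.
\end{assumption}

For $s\ge1$, Condition \ref{cond4} follows from the original requirement $\tau\gg\sqrt{(\log p)/n}$. The leverage condition is vacuous in the linear model, where $L=0$. In general $H\le L^2s\max_ih_i$, so it follows from the classical condition $\max_ih_i\to0$ of \citet{H73}. If the strong covariates are bounded, $s=o(n)$ suffices.

The margin condition only prevents many coefficients from lying within $O(n^{-1/2})$ of $\pm\tau$. Whatever the signal is, most thresholds have this property.

\begin{proposition}[Generic thresholds] \label{Prop1}
Assume Conditions \ref{cond1} and \ref{cond2}, and let $\tau_0>0$ and $\kappa\in(0,1/2]$. For all $\tau\in[\tau_0,2\tau_0]$ outside a set of Lebesgue measure at most $6\kappa\tau_0$,
\[
N(\kappa^8\tau_0)\le C\kappa^2\{s+A/(n\tau^2)\},
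\]
where $C$ depends only on $c$ and $c_1$.
\end{proposition}

When $n\tau_0^2\to\infty$, letting $\kappa\to0$ slowly shows that the margin condition holds for all but a vanishing fraction of the thresholds in $[\tau_0,2\tau_0]$.

\subsection{Two-sided oracle risk inequalities of global minimizer}

\begin{theorem}[Two-sided oracle risk inequality] \label{Thm1}
Assume Conditions \ref{cond1}--\ref{cond3}. For each $\delta\in(0,1/2]$ there are positive constants $\nu$ and $C$, depending only on $(\delta,c,c_1)$, such that if $\rho\le\nu$, any global minimizer satisfies
\begin{align*}
R&\le(1+\delta)\{B(1+\delta)+s/2\}+C\{M(\nu)+H\},\\
R&\ge(1-\delta)\{B(1-\delta)+s/2\}-C\{M(\nu)+H\}.
\end{align*}
\end{theorem}

Theorem \ref{Thm1} holds for every $n$, $p$, $\tau$ and $\theta_0$. The lower bound applies to the given design and signal, not only to a least favorable one. Each null coefficient contributes $e^{-\nu n\tau^2}$ to the remainder, which explains the absence of a factor $\log p$. The noise-free solution of a nonconvex problem can jump as the penalty level varies, and so $B$ is evaluated on both sides of $u=1$.

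\begin{theorem}[Exact first-order risk] \label{Thm2}
Assume Conditions \ref{cond1}--\ref{cond5} and $\rho\to0$. Then:
\begin{itemize}
\item[\emph{(a)}] \emph{(Risk)}. For some sequence $\delta_n\to0$,
\[
(1-\delta_n)\{B(1-\delta_n)+s/2\}\le R\le(1+\delta_n)\{B(1+\delta_n)+s/2\}.
\]
\item[\emph{(b)}] \emph{(Loss)}. If $A+s\to\infty$, bounds of the same form hold for $D(\hb)$ with probability tending to one.
\item[\emph{(c)}] \emph{(Best method)}. We have $\liminf R/(A+s/2)\ge1$, and $R/(A+s/2)\to1$ when $p_\lambda\equiv0$.
\end{itemize}
\end{theorem}

The benchmark $A+s/2$ has a simple meaning. No estimator with values in $\Bt$ can have loss below $A$, and $s/2$ is the classical cost of estimating $s$ parameters efficiently. Searching among $p$ covariates adds nothing to first order. In the setting of \citet{FL13} we have $A=0$, so the benchmark is $s/2$, whereas their best risk bound is $O(s\log n)$.

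\subsection{Asymptotic equivalence and phase transition}
We call two methods asymptotically equivalent if the ratio of their risks tends to one. By Theorem \ref{Thm2}(c), the question is which penalties attain $A+s/2$. The answer depends on the slope of the penalty at the strong signals,
\[
G=n\sum_{j\in\alpha_0}p_\lambda'(|\beta_{0,j}|)^2.
\]
The constraint stops the shrinkage of a coefficient that is very close to $\tau$. We therefore use the margin condition also at the scale of the shrinkage:
\begin{equation} \label{eq:margin}
np_\lambda'(\tau)^2N\{Tp_\lambda'(\tau)\}=o(A+s+G)\quad\text{for every fixed }T>0.
\end{equation}
This is automatic if $p_\lambda'(\tau)=0$. It also holds if $p'_\lambda(\tau)=o(\tau)$ and $\min_jm_j/\tau$ is bounded away from zero. For the Lasso with $\lambda=o(\tau_0)$, Proposition \ref{Prop1} shows that it holds for any signal and most $\tau\in[\tau_0,2\tau_0]$.

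\begin{theorem}[Characterization of asymptotic equivalence] \label{Thm3}
Assume the conditions of Theorem \ref{Thm2} and (\ref{eq:margin}), and let $p_\lambda$ be nondecreasing with $p_\lambda(\tau)=o(\tau^2)$.
\begin{itemize}
\item[\emph{(a)}] \emph{(Sufficiency)}. If $G=o(A+s)$, then $R/(A+s/2)\to1$.
\end{itemize}
If the eigenvalues of $n^{-1}X_{\alpha_0}^TX_{\alpha_0}$ are also bounded by a constant $\Lambda$, then:
\begin{itemize}
\item[\emph{(b)}] \emph{(Necessity)}. We have $R\asymp A+s+G$, and $R/(A+s/2)\to1$ only if $G=o(A+s)$.
\item[\emph{(c)}] \emph{(Generic penalty levels)}. Let $R(t)$ be the risk under the penalty $tp_\lambda$. Then $R(t)/\{B(t)+s/2\}\to1$, uniformly over $t\in[1,2]$ outside a set whose measure tends to zero.
\end{itemize}
\end{theorem}

For SCAD and MCP with $\lambda=o(\tau)$, eventually $p'_\lambda(\tau)=G=0$. These methods are therefore equivalent to each other and to the unpenalized estimator under Conditions \ref{cond1}--\ref{cond5} alone. For the Lasso, $G=ns\lambda^2$, and under the conditions of part (b) it is equivalent to them if and only if
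\begin{equation} \label{eq:lasso}
ns\lambda^2=o(A+s).
\end{equation}
For the bridge penalty $\lambda t^q$, we have $G=nq^2\lambda^2\sum_{j\in\alpha_0}|\beta_{0,j}|^{2q-2}$. This covers both $0<q<1$ and $q=2$, the cases left open by \citet{FL13}.

\subsection{Oracle inequalities under a minimum signal condition}
We now return to the original setting $\theta_0=X\beta_0$ with $\beta_0\in\Bt$, where variable selection can also be assessed. Let $\FS(\hb)=|\{j:\sgn(\hb_j)\ne\sgn(\beta_{0,j})\}|$. Let $\tb$ be the linearized oracle estimator, which vanishes outside $\alpha_0$ and satisfies
\[
\tb_{\alpha_0}=\beta_{0,\alpha_0}+(X_{\alpha_0}^TWX_{\alpha_0})^{-1}X_{\alpha_0}^T\veps.
\]
The next result does not use Conditions \ref{cond3}--\ref{cond5}. In it, $p'_\lambda(\tau)$ is the right derivative.

\begin{theorem}[Oracle inequalities] \label{Thm4}
Assume Conditions \ref{cond1} and \ref{cond2}, and $\theta_0=X\beta_0$ with $\beta_0\in\Bt$. Let $p_\lambda$ be nondecreasing and concave, with $p_\lambda(0)=0$ and $p_\lambda(\tau)\le c^2c_1\tau^2/4$. There are positive constants $\nu$ and $C$, depending only on $(c,c_1)$, with the following property. Put $\Gamma=nsp'_\lambda(\tau)^2+M(\nu)+H$. For each $x>0$, with probability at least $1-3e^{-x}$, every global minimizer satisfies:
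\begin{itemize}
\item[\emph{(a)}] \emph{(False signs)}. $\FS(\hb)\le C(\Gamma+x)/(n\tau^2)$;
\item[\emph{(b)}] \emph{(Distance to oracle)}. $\|X(\hb-\tb)\|_2^2\le C(\Gamma+x)$;
\item[\emph{(c)}] \emph{(Estimation and prediction losses)}. $n\|\hb-\beta_0\|_2^2+D(\hb)\le C(s+\Gamma+x)$.
\end{itemize}
The expectations of the left-hand sides obey the same bounds with $x=0$.
\end{theorem}

Bounds for $q\in[1,2]$ follow from $\|\hb-\beta_0\|_q\le\{s+\FS(\hb)\}^{1/q-1/2}\|\hb-\beta_0\|_2$. Under the hypotheses of Theorem 1 of \citet{FL13}, we have $M(\nu)+H=O(s)$ and $p'_\lambda(\tau)=O(\lambda)$, so taking $x$ proportional to $\log p$ recovers that theorem. For SCAD and MCP, its factor $s\log p$ becomes $s+\log p$ at the same probability level, and $s$ in expectation.

If $\min_{j\in\alpha_0}|\beta_{0,j}|\ge2\tau$, then $M(\nu)\le pe^{-\nu n\tau^2}$. Part (a) then gives sign consistency with probability at least $1-3e^{-n\tau^2/C'}$ as soon as $n\tau^2\ge C'\{\log(ep)+nsp'_\lambda(\tau)^2+H\}$, for a large constant $C'$. Their Theorem 2 requires $n\tau^2\gg s\log p$ and a bound on the correlation between true and noise covariates.

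\section{Examples} \label{Sec4}
In the first two examples the model is correct, the columns of $X$ have norm $n^{1/2}$, $s\ge1$, $p\to\infty$, $n\tau^2\gg\log p$ and $\lambda=o(\tau)$. We assume Conditions \ref{cond1} and \ref{cond2} and $H=o(s)$.

\subsection{Strong signals}
Suppose that all nonzero coefficients have magnitude at least $2\tau$. Then $A=0$, and SCAD and MCP have risk $\{1+o(1)\}s/2$. Under the eigenvalue bound in Theorem \ref{Thm3}, the Lasso has risk of order $s(1+n\lambda^2)$. It is thus equivalent to the concave methods exactly when $\lambda=o(n^{-1/2})$, whatever the growth of $p$. With $\lambda\asymp\sqrt{(\log p)/n}$, its risk is larger by a factor of order $\log p$. This does not contradict \citet{FL13}, whose equivalence for polynomial dimensionality concerns upper bounds.

The constant is explicit in the linear model when $s^{1/2}\lambda=o(\tau)$. For $u\le2$, comparing $\beta(u)$ with $\beta_0$ gives $B(u)\le un\lambda s^{1/2}\|\beta(u)-\beta_0\|_2$, and hence $\|\beta(u)-\beta_0\|_2=o(\tau)$. So $\beta(u)$ has the true signs and solves the stationarity equations on $\alpha_0$. With $\omega=\sgn(\beta_{0,\alpha_0})$, Theorem \ref{Thm2} yields
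\[
2R=\{1+o(1)\}\big\{s+n\lambda^2\omega^T(n^{-1}X_{\alpha_0}^TX_{\alpha_0})^{-1}\omega\big\}.
\]

\subsection{Strong and weak signals}
For any $K$-sparse $\beta_0$,
\begin{equation} \label{eq:A}
\frac{c^2c_1n}{2}\sum_{j\notin\alpha_0}\min(|\beta_{0,j}|,m_j)^2\le A\le\frac{n}{2c_1}\sum_{j\notin\alpha_0}|\beta_{0,j}|\,m_j.
\end{equation}
The lower bound follows from Conditions \ref{cond1} and \ref{cond2}. For the upper bound, use Maurey's randomization. Round each weak coefficient independently to $\tau\,\sgn(\beta_{0,j})$ with probability $|\beta_{0,j}|/\tau$, and to zero otherwise. The resulting vector $\beta$ lies in $\Bt$, and $E\|X(\beta-\beta_0)\|_2^2=n\sum_{j\notin\alpha_0}|\beta_{0,j}|m_j$.

Now let $s$ coefficients have magnitude at least $2\tau$, let $k$ have magnitude in $[\tau/4,3\tau/4]$, and let the rest vanish. Then $A\asymp kn\tau^2$. Under the eigenvalue bound in Theorem \ref{Thm3},
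\[
\frac{R_{\mathrm{Lasso}}}{R_{\mathrm{SCAD}}}\asymp1+\frac{ns\lambda^2}{kn\tau^2+s}.
\]
For $\lambda\asymp\sqrt{(\log p)/n}$, criterion (\ref{eq:lasso}) shows that this ratio tends to one if and only if $k/s\gg\lambda^2/\tau^2$. It diverges if $k/s\ll\lambda^2/\tau^2$. With the choice $\tau\asymp\lambda\sqrt{\log n}$ used in the numerical work of \citet{FL13}, the transition occurs at $k\asymp s/\log n$.

\subsection{Necessity of the threshold and margin conditions}

\begin{proposition} \label{Prop2}
Consider the linear model with standard Gaussian errors and $p_\lambda\equiv0$.
\begin{itemize}
\item[\emph{(a)}] There is a sequence of problems satisfying Conditions \ref{cond1}--\ref{cond4} for which $R/(A+s/2)\to1/2$.
\item[\emph{(b)}] For each fixed $\kappa\in(0,1)$ and $\tau=\kappa^{-1}\sqrt{(\log p)/n}$, there is a sequence satisfying Conditions \ref{cond1}--\ref{cond3} and \ref{cond5}, with $c=2^{-1/2}$, for which $\liminf R/(A+s/2)\ge1+2\kappa$.
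\end{itemize}
\end{proposition}

Thus the margin condition cannot be dropped from Theorem \ref{Thm2}, and the divergence in Condition \ref{cond4} cannot be replaced by any fixed lower bound.

\section{Discussions} \label{Sec5}
In the thresholded parameter space, the threshold alone suppresses the noise covariates. A penalty with small curvature above $\tau$ affects the risk, to first order, only through the noise-free solution. The comparison of regularization methods then becomes a deterministic question, which Theorem \ref{Thm3} answers.

The results have limits. They concern global minimizers, and we give no algorithm for finding them. The optimality in Theorem \ref{Thm2}(c) is among penalties at a given threshold, and a different threshold or estimator may have smaller risk. The exact formula is for the Kullback--Leibler loss, while for estimation losses we give only bounds. Finally, the bounded variance condition excludes Poisson regression and covers logistic regression only after the modification in Appendix \ref{SecA}.

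\appendix

\section{Technical details on Condition \ref{cond1}} \label{SecA}
Consider a natural exponential family with $c_1\le b''\le c_1^{-1}$ on $\mathbb R$. At parameter $\theta$, the centered response $\veps$ has variance $b''(\theta)$ and
\[
Ee^{t\veps}=\exp\{b(\theta+t)-b(\theta)-tb'(\theta)\}\le e^{t^2/(2c_1)}.
\]
Hence $|b'''(\theta)|=|E\veps^3|$ is bounded by a universal multiple of $c_1^{-3/2}$, and Condition \ref{cond1} holds.

The proofs use only Condition \ref{cond1}, and not the form of the density. They therefore apply to binary responses with $\theta_{0,i}$ in a fixed interval, if $b(\theta)=\log(1+e^\theta)$ on that interval and $b''$ is continued as a constant on each side. In that case both (\ref{eq:Q}) and $D$ are defined with the modified $b$.

\section{Proofs of main results} \label{SecB}
Below, $\|\cdot\|$ is the Euclidean norm. Unless stated otherwise, $C$ denotes a constant depending only on $(c,c_1)$, which may change between occurrences. For an index set $S$, put $m(S)=n\sum_{j\in S}m_j^2$. Condition \ref{cond1} gives
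\[
\tfrac12c_1\|X\beta-\theta_0\|^2\le D(\beta)\le\tfrac12c_1^{-1}\|X\beta-\theta_0\|^2.
\]
Since $D(\beta_0)\le D(\beta)$ on $\Bt$, the triangle inequality and Condition \ref{cond2} imply
\begin{equation} \label{eq:basic}
n\|\beta-\beta_0\|^2\le CD(\beta)\qquad\text{for all }\beta\in\Bt.
\end{equation}
Let $r_i(x)=b'(\theta_{0,i}+x)-b'(\theta_{0,i})-b''(\theta_{0,i})x$. Then
\begin{equation} \label{eq:psi}
|r_i(x)|\le\psi(x):=\int_0^{|x|}\min(Lt,c_1^{-1})\,dt\le\min\big\{c_1^{-1}|x|,\ (L/c_1)^{1/2}|x|^{3/2},\ Lx^2\big\}.
\end{equation}
The function $\psi$ is even, convex and $c_1^{-1}$-Lipschitz.

\subsection{Two lemmas and their proofs}
The first lemma combines two known facts: comparison of sub-Gaussian and Gaussian variables in convex order, for which see \citet{vH25}, and an inequality of \citet{AMS94}.

\begin{lemma} \label{Lem1}
Assume Condition \ref{cond1}, and let $\veps^*\sim N(0,16c_1^{-1}I_n)$. If $F\ge0$ is convex and $\ell$-Lipschitz on $\mathbb R^n$, then
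\[
\log E\exp\{c_1F(\veps)^2/(64\ell^2)\}\le c_1EF(\veps^*)^2/(32\ell^2).
\]
If $F(x)=\|Qx\|$, where $Q$ has rank at most $k$ and operator norm at most $\ell$, the right-hand side is at most $k/2$.
\end{lemma}

\begin{proof}
Let $\zeta=\pm c_1^{1/2}\veps_i$, let $g$ be standard Gaussian, and let $t\ge0$. Using $x_+\le e^{kx-1}/k$ with $k=t+1$, we get $E(\zeta-t)_+\le e^{-(1+t^2)/2}$. On the other hand,
\[
E(4g-t)_+=\frac4{\sqrt{2\pi}}\int_0^\infty xe^{-(x+t/4)^2/2}dx\ge\frac2{\sqrt{2\pi}}e^{-t^2/16}\ge e^{-(1+t^2)/2}.
\]
Both variables are centered and both signs are allowed, so $E(\zeta-t)_+\le E(4g-t)_+$ for all real $t$. Thus $\veps_i$ is dominated by $\veps_i^*$ in convex order. Replacing the independent coordinates one at a time gives $Ee^{aF(\veps)^2}\le Ee^{aF(\veps^*)^2}$ for $a>0$.

For an $\ell'$-Lipschitz function $f$ of a standard Gaussian vector, the inequality of \citet{AMS94} states that
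\[
\varphi(a):=\log Ee^{af^2}\le\frac{aEf^2}{1-2a\ell'^2},\qquad 0<a<\frac1{2\ell'^2}.
\]
(The logarithmic Sobolev inequality gives $a\varphi'-\varphi\le2a^2\ell'^2\varphi'$, so $(1-2a\ell'^2)\varphi(a)/a$ is nonincreasing.) Take $\ell'=4\ell c_1^{-1/2}$ and $a=1/(4\ell'^2)$. The last claim follows from $E\|Q\veps^*\|^2\le16c_1^{-1}k\ell^2$.
\end{proof}

For a deterministic set $J\subset\alpha_0$, define
\[
Q_J=X_J(X_J^TWX_J)^{-1}X_J^T,\qquad \Delta=Q_J\veps,\qquad\xi=\veps-W\Delta,\qquad V=\Delta^TW\Delta,
\]
with $Q_\emptyset=0$. Then $X_J^T\xi=0$ and $V=\veps^TQ_J\veps$. If the columns of $O$ are an orthonormal basis of the column space of $X_J$, then $Q_J=O(O^TWO)^{-1}O^T$. Hence $Q_J$ has operator norm at most $c_1^{-1}$, and its $i$th row has norm at most $c_1^{-1}h_i^{1/2}$. Independence and the sub-Gaussian moment bounds give
\begin{equation} \label{eq:mom}
EV=|J|,\qquad \mathrm{var}(V)\le C|J|,\qquad L^2E\|\Delta\|_4^4\le CH.
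\end{equation}
The next lemma uses a weighted union bound of the kind found in \citet{BBM99}. Its second part shows that $\Delta$ is nearly reproduced by a perturbation that moves no coefficient across the threshold.

\begin{lemma} \label{Lem2}
Assume Conditions \ref{cond1} and \ref{cond2}. Let $C_0=256c_1^{-5}$ and $0<\nu\le c^2/(16C_0)$. There is a random variable $\Xi\ge0$ with $\log Ee^{\Xi/C_0}\le2M(\nu)$, and hence $E\Xi\le2C_0M(\nu)$, such that for every outcome:
\begin{itemize}
\item[\emph{(a)}] $\|\Pi_{J\cup S}\xi\|^2\le\Xi+C_0\nu\,m(S)$ for all $S\subset J^c$;
\item[\emph{(b)}] for each $I\subset J$ there is a vector $v$ supported in $I$, with $|v_j|\le m_j/4$ for all $j$, such that $f=\Delta-Xv$ satisfies
\[
\|f\|^2+\|Xv\|^2\le\|\Delta\|^2\qquad\text{and}\qquad\|f\|^2\le\Xi+C_0\nu\,m(J\setminus I).
\]
\end{itemize}
\end{lemma}

\begin{proof}
For $S\subset J^c$, put $T_S=\Pi_{J\cup S}\xi=(\Pi_{J\cup S}-\Pi_J)\xi$. For $S\subset J$, put $T_S=(\Pi_J-\Pi_{J\setminus S})\Delta$. Both definitions give $T_\emptyset=0$. Each $T_S$ is the image of $\veps$ under a matrix of rank at most $|S|$ and norm at most $2c_1^{-2}$. Let $\Xi$ be the maximum of $\|T_S\|^2-C_0\nu\,m(S)$ over all these sets. By Lemma \ref{Lem1},
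\[
Ee^{\Xi/C_0}\le\sum_Se^{|S|/2-\nu m(S)}\le\prod_{j=1}^p\big(1+e^{1/2-\nu nm_j^2}\big)\le e^{2M(\nu)}.
\]
Part (a) holds by the definition of $\Xi$.

For (b), let $t_j=m_j/4$ for $j\in I$ and $t_j=0$ otherwise. Let $v$ minimize $\|\Delta-Xv\|$ over the box $\{v:|v_j|\le t_j\text{ for all }j\}$. The box is convex and contains zero, so $f^TXv\ge0$. This gives the first inequality.

Put $S=\{j\in J:|v_j|=t_j\}$ and $\Pi=\Pi_J-\Pi_{J\setminus S}$. The vector $f$ lies in the column space of $X_J$. By stationarity it is orthogonal to $X_{J\setminus S}$, so $\Pi f=f$. Also $\Pi Xv=Xv'$ for a vector $v'$ supported in $J$ with $v'_S=v_S$. Condition \ref{cond2} therefore gives
\[
\|T_S\|^2=\|f\|^2+2f^TXv+\|\Pi Xv\|^2\ge\|f\|^2+c^2m(S\cap I)/16.
\]
On the other hand, $\|T_S\|^2\le\Xi+C_0\nu\{m(S\cap I)+m(J\setminus I)\}$. The second inequality follows because $C_0\nu\le c^2/16$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm1}}
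The idea is to add the fitted noise to the noise-free solution, which gives a competitor for $\hb$, and to subtract a multiple of it from $\hb$, which gives a competitor for the noise-free solution. The multiple is chosen so that the cross terms cancel.

Fix $u\in[1/2,2]$ and $\eta\in(0,1]$ with $\eta^2\le c^2/(16C_0)$. Put $\nu=\eta^2$ and assume $\rho\le\nu$. Write $\bo=\beta(u)$, $B=B(u)$ and $\hD=D(\hb)$.

\medskip
\noindent\textbf{Construction of the competitors:} Define
\[
J=\{j\in\alpha_0:|\bo_j-\beta_{0,j}|<m_j/2\},\qquad I=\{j\in J:|\hb_j-\beta_{0,j}|<m_j/2\}.
\]
The set $J$ is deterministic, and we form $\Delta$, $\xi$, $V$ and $\Xi$ from it. Put $Z=(\hD+B+V)^{1/2}$ and
\[
S=\{\alpha_0\cup\supp(\hb)\cup\supp(\bo)\}\setminus I.
\]
Each $j\in S$ satisfies $m_j\le2\max(|\hb_j-\beta_{0,j}|,|\bo_j-\beta_{0,j}|)$. For $j\in\alpha_0$ this follows from the definition of $I$. For $j\notin\alpha_0$ it holds because $|\hb_j|$ or $|\bo_j|$ is at least $\tau$. By (\ref{eq:basic}), $m(S)\le CZ^2$. In the same way $m(\alpha_0\setminus J)\le CB$, and the inequality $1\le e^{-x}+x$ gives
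\begin{equation} \label{eq:J}
0\le s-|J|\le M(\nu)+C\nu B.
\end{equation}

Take $v$ and $f$ from Lemma \ref{Lem2}(b), and put $a=Xv=\Delta-f$. Since $J\setminus I\subset S$, the two parts of that lemma give
\begin{equation} \label{eq:small}
\|f\|+\|\Pi_{J\cup S}\xi\|\le C(\Xi^{1/2}+\eta Z).
\end{equation}
Let $e=X\hb-\theta_0$, $e^\circ=X\bo-\theta_0$ and $q=b'(X\bo)-b'(\theta_0)$. Each of the vectors
\[
e,\quad e^\circ,\quad q,\quad\Delta,\quad a,\quad f,\quad n^{1/2}v,\quad n^{1/2}(\hb-\bo)
\]
has norm at most $CZ$.

For $j\in I$, the four numbers $\bo_j$, $\bo_j+v_j$, $\hb_j$ and $\hb_j-uv_j$ are at distance less than $m_j$ from $\beta_{0,j}$. They thus lie in the same component of $\{x:|x|>\tau\}$. As $v$ vanishes outside $I$, both $\bo+v$ and $\hb-uv$ belong to $\Bt$.

\medskip
\noindent\textbf{The two optimality inequalities:} The optimality of $\hb$ and of $\bo$ gives, respectively,
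\begin{align*}
\hD-B&\le\{D(\bo+v)-B\}+\veps^T(e-e^\circ-a)+\pen(\bo+v)-\pen(\hb),\\
B-\hD&\le\{D(\hb-uv)-\hD\}+u\{\pen(\hb-uv)-\pen(\bo)\}.
\end{align*}
Multiplying the first by $u$ and adding the second yields
\begin{equation} \label{eq:sum}
(u-1)(\hD-B)\le T_1+T_2,
\end{equation}
where
\begin{align*}
T_1&=u\{D(\bo+v)-B\}+\{D(\hb-uv)-\hD\}+u\veps^T(e-e^\circ-a),\\
T_2&=u\{\pen(\bo+v)-\pen(\bo)+\pen(\hb-uv)-\pen(\hb)\}.
\end{align*}

\noindent\textbf{The likelihood term:} For $|t|\le2$,
\[
D(\hb+tv)-\hD=t\,a^TWe+\frac{t^2}2a^TWa+\sum_{i=1}^n\int_0^{ta_i}r_i(e_i+x)\,dx.
\]
Put $k_i=|e_i|+2|a_i|$, so that $\|k\|\le CZ$. By (\ref{eq:psi}) and H\"older's inequality, the last sum is bounded in absolute value by
\[
2\sum_{i=1}^n(|\Delta_i|+|f_i|)\psi(k_i)\le C\Omega,\qquad\Omega=L^{1/2}\|\Delta\|_4Z^{3/2}+\|f\|Z.
\]
The same expansion holds at $\bo$, with $e^\circ$ in place of $e$. Using $t=-u$ at $\hb$ and $t=1$ at $\bo$, we obtain
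\[
T_1\le u(\veps-Wa)^T(e-e^\circ)+\frac{u+u^2}2a^TWa-u\veps^Ta+C\Omega.
\]
Here $\veps-Wa=\xi+Wf$, and $e-e^\circ=X(\hb-\bo)$ lies in the column space of $X_{J\cup S}$. Moreover $\xi^Ta=0$, so $\veps^Ta=\Delta^TWa$. Both this quantity and $a^TWa$ differ from $V$ by at most $C\|f\|Z$. Hence
\begin{equation} \label{eq:T1}
T_1\le\frac{u(u-1)}2V+C\|\Pi_{J\cup S}\xi\|Z+C\Omega.
\end{equation}

\noindent\textbf{The penalty term:} Let $g_j=p'_\lambda(|\bo_j|)\sgn(\bo_j)$ for $j\in J$ and $g_j=0$ otherwise. The derivative of $x\mapsto p_\lambda(|x|)$ is $\rho$-Lipschitz on each component of $\{x:|x|>\tau\}$. Therefore
\[
T_2\le u(1-u)ng^Tv+C\rho n\|v\|(\|v\|+\|\hb-\bo\|).
\]
Since $|\bo_j|>\tau$ on $J$, the noise-free criterion is stationary in these coordinates, that is, $X_J^Tq+ung_J=0$. Thus $ung^Tv=-q^Ta$, and
\begin{equation} \label{eq:T2}
T_2\le(u-1)q^T\Delta+C\|f\|Z+C\rho Z^2.
\end{equation}

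\noindent\textbf{Conclusion:} Combine (\ref{eq:small})--(\ref{eq:T2}), and use $\rho\le\eta$ together with the inequalities $xZ\le\eta Z^2+x^2/\eta$ and $xZ^{3/2}\le\eta Z^2+x^4/\eta^3$ for $x\ge0$. With $Y=\Xi+L^2\|\Delta\|_4^4$, we find that for every outcome,
\begin{equation} \label{eq:key}
(u-1)\big(\hD-B-uV/2-q^T\Delta\big)\le C_1\eta(\hD+B+V)+C_1\eta^{-3}Y,
\end{equation}
where $C_1$ depends only on $(c,c_1)$.

Choose $\eta$ so small that $4C_1\eta/\delta\le\delta/16$ and that the coefficient $C\nu$ in (\ref{eq:J}) is at most $\delta/4$. Dividing (\ref{eq:key}) by $|u-1|=\delta/4$ and collecting the terms in $\hD$ gives
\begin{align}
\hD&\le(1+\delta/2)(B+V/2)+\frac{q^T\Delta}{1-\delta/16}+C_\delta Y&&\text{for }u=1+\delta/4,\label{eq:up}\\
\hD&\ge(1-\delta/2)(B+V/2)+\frac{q^T\Delta}{1+\delta/16}-C_\delta Y&&\text{for }u=1-\delta/4,\label{eq:low}
\end{align}
where $C_\delta$ depends only on $(\delta,c,c_1)$. The vector $q$ is deterministic, so $E(q^T\Delta)=0$. By (\ref{eq:mom}) and Lemma \ref{Lem2}, $EV=|J|$ and $EY\le C\{M(\nu)+H\}$. Taking expectations, and then using (\ref{eq:J}) and the monotonicity of $B(\cdot)$, proves both inequalities. \qed

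\subsection{Proof of Theorem \ref{Thm2}}
We first show that $M(\nu)=o(A+s)$ for each fixed $\nu>0$. Fix $T>0$. The indices with $|\beta_{0,j}|\le\tau/2$ contribute at most $pe^{-\nu n\tau^2/4}$. Those with $m_j\le Tn^{-1/2}$ contribute at most $N(Tn^{-1/2})$, and the other indices in $\alpha_0$ contribute at most $se^{-\nu T^2}$. Each remaining index has $\tau/2<|\beta_{0,j}|<\tau$, and so $|\beta_j(0)-\beta_{0,j}|\ge m_j>Tn^{-1/2}$. By (\ref{eq:basic}) there are at most $CA/T^2$ of them. Thus
\[
M(\nu)\le pe^{-\nu n\tau^2/4}+N(Tn^{-1/2})+se^{-\nu T^2}+CA/T^2.
\]
The first two terms are $o(A+s)$ by Conditions \ref{cond4} and \ref{cond5}. Letting $T\to\infty$ proves the claim.

Since $B(u)\ge A$, Theorem \ref{Thm1} applied with $\delta/2$ shows that the bounds in (a) hold for each fixed $\delta$ and all large $n$. A diagonal argument gives $\delta_n$.

For (b), use (\ref{eq:up}) and (\ref{eq:low}). We have $Y=o_P(A+s)$, $V-|J|=O_P(s^{1/2})$ by (\ref{eq:mom}), and $q^T\Delta=O_P(B^{1/2})$. When $A+s\to\infty$, all three are $o_P(B+s)$. Together with (\ref{eq:J}) and the same diagonal argument, this proves (b).

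Part (c) follows from (a), because $B(u)\ge A$, with equality for the zero penalty. \qed

\subsection{Proof of Theorem \ref{Thm3}}
Put $\mathcal T=A+s+G$ and $\ell=p'_\lambda(\tau)$. Let $\epsilon=\max\{\rho,p_\lambda(\tau)/\tau^2\}$, which tends to zero. For $u\in[1/2,3]$, write $\bo=\beta(u)$, $\bs=\beta(0)$, $B=B(u)$ and $\mathcal U=B+s+G\ge\mathcal T$. All estimates below are uniform in $u$.

If a set $S$ satisfies $m(S)\le CB$, then $n\ell^2|S|\le n\ell^2N(T\ell)+CB/T^2$ for each $T>0$. By (\ref{eq:margin}), every such set satisfies
\begin{equation} \label{eq:count}
n\ell^2|S|=o(\mathcal U).
\end{equation}

\noindent\textbf{Sufficiency:} For $t\ge\tau$ and $x\in\{0\}\cup[\tau,\infty)$,
\[
p_\lambda(t)-p_\lambda(x)\le p'_\lambda(t)|t-x|+2\epsilon(t-x)^2.
\]
For $x\ge\tau$ this is Taylor's formula. For $x=0$, apply that formula between $\tau$ and $t$ and use $p_\lambda(\tau)\le\epsilon t^2$. Let $g^\star_j=p'_\lambda(|\bs_j|)$ on $\supp(\bs)$ and $g_j^\star=0$ elsewhere. The optimality of $\bo$ and (\ref{eq:basic}) give
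\[
B-A\le u\{\pen(\bs)-\pen(\bo)\}\le Cn^{1/2}\|g^\star\|B^{1/2}+C\epsilon B.
\]
Let $S=\supp(\bs)\setminus\alpha_0$, for which $m(S)\le CA\le CB$. We have $g^\star_j\le p'_\lambda(|\beta_{0,j}|)+\rho|\bs_j-\beta_{0,j}|$ on $\alpha_0$, and $g_j^\star\le\ell+\rho|\bs_j-\beta_{0,j}|$ on $S$. By (\ref{eq:basic}) and (\ref{eq:count}), $n^{1/2}\|g^\star\|\le G^{1/2}+o(\mathcal U^{1/2})$. Thus $B-A\le C(GB)^{1/2}+o(\mathcal U)$. It follows that $\mathcal U=O(\mathcal T)$ and
\begin{equation} \label{eq:Bup}
B(u)\le A+O\{(G\mathcal T)^{1/2}\}+o(\mathcal T).
\end{equation}
If $G=o(A+s)$, then $B(u)=A+o(A+s)$, and Theorem \ref{Thm2} proves (a).

\medskip
\noindent\textbf{Necessity:} Let $F=\{j\in\alpha_0:|\bo_j|>\tau\}$. Put $g_j=p'_\lambda(|\bo_j|)\sgn(\bo_j)$ on $F$ and $g_j=0$ elsewhere. Since $p'_\lambda\ge0$, the vector $\bo+tg$ belongs to $\Bt$ for all $t\ge0$. By stationarity, the gradient of $D$ at $\bo$ equals $-ung$ on $F$. Hence
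\[
A\le D(\bo+tg)\le B-tun\|g\|^2+t^2n\Lambda\|g\|^2/(2c_1).
\]
Taking $t=c_1u/\Lambda$ gives $B-A\ge c_1n\|g\|^2/(8\Lambda)$.

For $j\in F$, we have $p'_\lambda(|\beta_{0,j}|)\le|g_j|+\rho|\bo_j-\beta_{0,j}|$. For $j\in\alpha_0\setminus F$, we have $m_j\le|\bo_j-\beta_{0,j}|$ and $p'_\lambda(|\beta_{0,j}|)\le\ell+\rho m_j$. In particular, (\ref{eq:count}) applies to $\alpha_0\setminus F$. These facts give $G^{1/2}\le n^{1/2}\|g\|+o(\mathcal T^{1/2})$, and therefore
\begin{equation} \label{eq:Blow}
B(u)\ge A+c_1G/(8\Lambda)-o(\mathcal T).
\end{equation}
Theorem \ref{Thm2}, (\ref{eq:Bup}) and (\ref{eq:Blow}) yield $R\asymp\mathcal T$ and
\[
R\ge A+s/2+c_1G/(8\Lambda)-o(\mathcal T).
\]
If $G/(A+s)$ stays away from zero along a subsequence, then $\mathcal T=O(G)$ along it, and $R/(A+s/2)$ stays away from one. This proves (b).

\medskip
\noindent\textbf{Generic penalty levels:} The function $\varphi(t)=\log\{B(t)+s/2\}$ is nondecreasing, and $\varphi(3)-\varphi(1/2)=O(1)$ by (\ref{eq:Bup}) and (\ref{eq:Blow}). Fix $\delta\le1/4$ and apply Theorem \ref{Thm1} to $tp_\lambda$. Its remainder does not depend on $t$, so uniformly over $t\in[1,2]$,
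\[
|\log R(t)-\varphi(t)|\le\varphi(t+2\delta)-\varphi(t-2\delta)+2\delta+o(1).
\]
The integral of $\varphi(t+2\delta)-\varphi(t-2\delta)$ over $[1,2]$ is at most $4\delta\{\varphi(3)-\varphi(1/2)\}$. This difference therefore exceeds $\delta^{1/2}$ only on a set of measure $O(\delta^{1/2})$. Letting $\delta\to0$ slowly proves (c). \qed

\subsection{Proof of Theorem \ref{Thm4}}
Apply Lemma \ref{Lem2} with $J=I=\alpha_0=\supp(\beta_0)$ and $C_0\nu=c^2c_1^2/64$. Then $\Delta=X(\tb-\beta_0)$ and $\|f\|^2\le\Xi$. The vector $\beta'=\beta_0+v$ lies in $\Bt$ and has the signs of $\beta_0$. Put $d=\hb-\beta'$, $U=\|Xd\|$ and $S=\supp(\hb)\setminus\alpha_0$. Each false sign has $|d_j|\ge\tau$, and $m_j=\tau$ outside $\alpha_0$. Hence
\begin{equation} \label{eq:FS}
U^2\ge c^2n\|d\|^2\ge c^2n\tau^2\FS(\hb)\ge c^2m(S).
\end{equation}

For $t,x\ge\tau$, concavity gives $p_\lambda(t)-p_\lambda(x)\le p'_\lambda(\tau)|t-x|$ and $p_\lambda(t)\le tp_\lambda(\tau)/\tau\le c^2c_1t^2/4$. For $j\in\alpha_0$, use the first bound if $\hb_j\neq0$ and the second otherwise. This gives
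\[
\pen(\beta')-\pen(\hb)\le c^{-1}(ns)^{1/2}p'_\lambda(\tau)U+c_1U^2/4.
\]
Let $F(\veps)=\|\psi(Q_J\veps)\|$. Since $X\beta'=\theta_0+\Delta-f$, inequality (\ref{eq:psi}) gives
\[
\|y-b'(X\beta')-\xi\|\le F(\veps)+c_1^{-1}\|f\|.
\]
The optimality of $\hb$ and $b''\ge c_1$ imply
\[
c_1U^2/2\le\{y-b'(X\beta')\}^TXd+\pen(\beta')-\pen(\hb).
\]
By Lemma \ref{Lem2}(a) and (\ref{eq:FS}), $\xi^TXd\le(\Xi^{1/2}+c_1U/8)U$. Combining these bounds yields
\begin{equation} \label{eq:U}
U^2\le C\{nsp'_\lambda(\tau)^2+\Xi+F(\veps)^2\}.
\end{equation}

The function $F$ is convex, as the Euclidean norm of a vector of nonnegative convex functions, and it is $c_1^{-2}$-Lipschitz. By (\ref{eq:psi}) and the bound on the rows of $Q_J$, we have $EF(\veps^*)^2\le CH$. Lemmas \ref{Lem1} and \ref{Lem2} and Markov's inequality now show that, with probability at least $1-3e^{-x}$,
\[
\Xi\le C\{M(\nu)+x\},\qquad F(\veps)^2\le C(H+x),\qquad\|\Delta\|^2\le C(s+x).
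\]
By Jensen's inequality, the expectations satisfy these bounds with $x=0$. Part (a) follows from (\ref{eq:FS}) and (\ref{eq:U}). Part (b) follows from $X(\hb-\tb)=Xd-f$, and part (c) from $X(\hb-\beta_0)=Xd-f+\Delta$. \qed

\subsection{Proof of Proposition \ref{Prop1}}
The vector $\beta_0$ does not depend on $\tau$. Let $k_0$ be the number of indices with $|\beta_{0,j}|\ge\tau_0/2$. For $t\le\tau_0/2$, only these indices can be counted in $N(t)$, so the average of $N(t)$ over $\tau\in[\tau_0,2\tau_0]$ is at most $2k_0t/\tau_0$. By Markov's inequality, outside a set of measure $(2\kappa^4+4\kappa)\tau_0\le6\kappa\tau_0$,
\[
N(\kappa^8\tau_0)\le\kappa^4k_0\qquad\text{and}\qquad N(\kappa\tau_0)\le k_0/2.
\]
If one of the $k_0$ indices lies outside $\alpha_0$ and has $m_j>\kappa\tau_0$, then $|\beta_j(0)-\beta_{0,j}|\ge\kappa\tau_0$. By (\ref{eq:basic}),
\[
k_0\le s+N(\kappa\tau_0)+CA/(n\kappa^2\tau_0^2).
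\]
Thus $k_0\le2s+C\kappa^{-2}A/(n\tau^2)$ outside the exceptional set, and the result follows. \qed

\subsection{Proof of Proposition \ref{Prop2}}
For (a), take $p=K=s$, $X^TX=nI_p$, $\beta_{0,j}=\tau$ for all $j$, $\theta_0=X\beta_0$ and $n\tau^2\to\infty$. Then $A=0$, and $\hb_j$ is the point of $\{0\}\cup\{x:|x|\ge\tau\}$ nearest to $\tau+n^{-1/2}\zeta_j$, where $\zeta_j$ is standard Gaussian. As a function of $\zeta_j$, the quantity $n(\hb_j-\tau)^2$ is at most $4\zeta_j^2$ and converges pointwise to $(\zeta_j)_+^2$. Dominated convergence gives $R/s\to1/4$.

For (b), take $p=n-1$ and $K=2$. Let $w_0,\dots,w_p$ be orthogonal vectors of norm $n^{1/2}$. The columns of $X$ are $X_1=w_1$ and $X_j=2^{-1/2}(w_0+w_j)$ for $j\ge2$, so Condition \ref{cond2} holds with $c=2^{-1/2}$. Let
\[
\theta_0=10\tau w_1+tw_0,\qquad t=2^{-1/2}(1-\kappa)\tau.
\]
Any vector with $\beta_1=0$ has $D(\beta)\ge50n\tau^2$. For a vector supported in $\{1,j\}$,
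\[
D(\beta)=\frac n2\big\{(\beta_1-10\tau)^2+t^2+\beta_j^2-(1-\kappa)\tau\beta_j\big\}.
\]
The nonzero entries of $\beta_0$ are therefore $10\tau$ and $(1-\kappa)\tau/2$. Hence $s=1$, all $m_j\ge\tau/2$, and Condition \ref{cond5} holds. Also $A=nt^2/2\le n\tau^2/4$, and every $\beta\in\Bt$ whose support is not $\{1\}$ has $D(\beta)\ge A+\kappa n\tau^2/2$.

Starting from a vector with support $\{1\}$ and setting $\beta_j=\tau$ changes the criterion (\ref{eq:Q}) by $\kappa n\tau^2/2-\tau X_j^T\veps$. The variables $w_j^T\veps$ are independent $N(0,n)$, so
\[
\max_{j\ge2}\tau X_j^T\veps=\{1+o_P(1)\}\tau\sqrt{n\log p}=\{1+o_P(1)\}\kappa n\tau^2.
\]
With probability tending to one, the support of $\hb$ is therefore not $\{1\}$. Since $A\to\infty$, we conclude that $\liminf R/(A+s/2)\ge1+2\kappa$. \qed

\end{document}
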